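# Optimal Size Coresets for Expected Similarity Estimation using Regularized Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel density estimate, which is the score of the EXPoSE anomaly detector, can be approximated within $\epsilon$ at *every* query point by a weighted subset of the data whose size does not depend on the dataset. For the Gaussian kernel on $\mathbb R^d$ with $d\le1/\epsilon^2$, the necessary size was known to lie between $\Omega(\sqrt d/\epsilon)$ and $\mathcal O(\sqrt{d\log(1/\epsilon)}/\epsilon)$. We close this gap and show that it is $\Theta(\min\{\sqrt d/\epsilon,\,1/\epsilon^2\})$ for all $d$ and all small $\epsilon$, with no assumption on the data. The result extends to all Gaussian scale mixtures, including the Laplace, Matérn and Cauchy kernels, with an absolute constant in the upper bound. The proof considers a regularized optimization problem and studies the curvature of its optimal value.

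## 1 Introduction

*EXPected Similarity Estimation* (EXPoSE) assigns to a query $y$ the score
$$\eta(y)=\int k(x,y)\,d\mathbb P(x)=\langle\phi(y),\mu[\mathbb P]\rangle ,$$
where $\phi$ is the feature map of a kernel $k$ and $\mu[\mathbb P]$ is the kernel mean of the data. Schneider, Ertel and Palm [SEP15] wrote $\mu[\mathbb P]$ as the minimizer of the expectation of $\frac12\|w\|^2-\langle\phi(X),w\rangle$. Stochastic gradient descent then approximates all scores within $\epsilon$ from $\mathcal O(1/\epsilon^2)$ data points, however large the dataset is.

Every point kept in the model has to be stored and costs one kernel evaluation per query. How many points does the best model need? This is the *coreset problem* for kernel density estimates. We determine the answer for weighted coresets up to a constant factor.

### 1.1 Contributions & Related Work

**Definition 1:** An *$\epsilon$-coreset* of size $m$ for a finitely supported $\mathbb P$ consists of points $x_1,\dots,x_m$ of its support and weights $p_i\ge0$ with sum one, such that
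$$\sup_{y\in\mathbb R^d}\Big|\eta(y)-\sum_{i=1}^m p_ik(x_i,y)\Big|\le\epsilon .$$

We will show that the best worst-case accuracy with $m$ points has order
$$\min\{\sqrt d/m,\ 1/\sqrt m\}.$$

Sampling and kernel herding [CWS10] give size $\mathcal O(1/\epsilon^2)$. Phillips and Tai [PT20] obtained $\mathcal O(\sqrt{d\log(1/\epsilon)}/\epsilon)$, and the lower bound $\Omega(\sqrt d/\epsilon)$ for $d\le1/\epsilon^2$. The logarithm has since been reduced in special cases.

- Karnin and Liberty [KL19] removed it for the Gaussian kernel on a ball of constant radius.
- Tai [Tai22] removed it for the Gaussian kernel in constant dimension.
- Bozzai and Rothvoss [BR23] replaced it by $\log\log(1/\epsilon)$ for Gaussian and Laplace kernels on bounded data, and for the Laplace kernel in constant dimension.

To our knowledge [PT20] has remained the best general bound, with or without weights. Summaries that are not subsets of the data, such as random features [MSW26], are a separate question. The constructions of [PT20, Tai22, BR23] are algorithmic and give equal weights. Ours uses unequal weights, and we do not claim a polynomial running time.

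The logarithm comes from a union bound over queries. We show that after a few linear constraints are placed on the weights, few queries remain sensitive to a reweighting. This rests on a new eigenvalue inequality (Proposition 3), which we obtain from a regularized objective resembling that of [SEP15]. The inequality is similar in spirit to the anticoncentration theorem of Eldan and Lee [EL18], although the proof is different.

The final steps use known techniques: chaining for partial colorings [Mat95, BR23], Rothvoss's Gaussian projection [Rot17], and sparsification by repeated partial coloring [RR20]. The lower bound adapts the example of [PT20].

## 2 Problem Description

Let $k_t(x,y)=\exp(-t|x-y|^2/2)$, with reproducing kernel Hilbert space $\mathcal H_t$ and feature map $\phi_t$. We have $\|\phi_t(y)\|=1$ and $\|\phi_t(y)-\phi_t(y')\|\le\sqrt t\,|y-y'|$.

**Definition 2:** A *Gaussian scale mixture* is a kernel $k=\int k_t\,d\rho(t)$, where $\rho$ is a probability measure on $(0,\infty)$.

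By Schoenberg's theorem [Sch38], these are exactly the continuous radial kernels with unit diagonal that vanish at infinity and are positive definite in every dimension.

The letters $C,c$ denote positive absolute constants that may change from line to line, and $\|\cdot\|_F$ is the Frobenius norm of a matrix or tensor. We use the following facts about a standard Gaussian vector $\xi$.

**(G1)** Let $Y\in\mathbb R^d$ be finitely supported and independent of $\xi$, and let $Z=Y+\xi/\sqrt\gamma$. Write $I(\gamma)$ for the mutual information of $Y$ and $Z$, and $e(\gamma)=\mathbb E|Y-\mathbb E[Y|Z]|^2$. Then $I'(\gamma)=e(\gamma)/2$ [GSV05] and $e(\gamma)\le d/\gamma$. The Jacobian of $z\mapsto\mathbb E[Y|Z=z]$ is $\gamma\operatorname{Cov}(Y|Z=z)$ [HN71]. If $Y$ lies in a ball of radius $r$, then $I(\gamma)\le\frac d2\log(1+\gamma r^2/d)$.

**(G2)** The probability that $\xi$ lies in each of countably many symmetric slabs is at least the product of the individual probabilities [Šid67].

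**(G3)** Every closed set $A$ satisfies $\Pr(\xi\in A)\Pr(\operatorname{dist}(\xi,A)\ge r)\le e^{-r^2/4}$ [Mau91].

## 3 Regularized Optimization

In this section the kernel is $k_1$ and we drop the index. Let $\nu$ be a distribution with masses $\nu_i$ on finitely many queries $y_i$. Put $\Sigma=\int\phi\otimes\phi\,d\nu$. Its eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ sum to one.

For $\lambda>0$ and $y\in\mathbb R^d$ consider
$$\min_{w\in\mathcal H}\ \tfrac12\|w\|_*^2-\langle\phi(y),w\rangle,\qquad \|w\|_*^2=\|w\|^2+\frac1\lambda\int w^2\,d\nu .$$
With $R=(I+\Sigma/\lambda)^{-1}$, completing the square gives
$$\langle h,Rh\rangle=\max_w\ 2\langle h,w\rangle-\|w\|_*^2\qquad(h\in\mathcal H).\tag{1}$$
The minimizer is $w_y=R\phi(y)$, and it satisfies
$$w_y=\phi(y)-\frac1\lambda\int w_y(x)\phi(x)\,d\nu(x).\tag{2}$$
We define the *value* and the *penalty*
$$v(y)=\langle\phi(y),R\phi(y)\rangle=w_y(y)=\|w_y\|_*^2,\qquad \pi(y)=\frac1\lambda\int w_y^2\,d\nu .$$
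Note that $0\le\pi\le v\le1$ and $|w_y(x)|\le\|w_y\|\le1$. The spatial spread of $w_y$ is measured by the positive semidefinite matrix $F(y)$ with
$$u^\top F(y)u=\frac1\lambda\int\langle u,x-y\rangle^2w_y(x)^2\,d\nu(x)+\Big\|\frac1\lambda\int\langle u,x-y\rangle w_y(x)\phi(x)\,d\nu(x)\Big\|^2 .$$

**Proposition 1:** $\int\operatorname{tr}F\,d\nu\le\sqrt d$.

**Proof:** Let $S$ map the $i$-th coordinate vector to $\sqrt{\nu_i}\phi(y_i)$. Put $K=S^*S$ and $\chi=K(K+\lambda I)^{-1}$. Since $S^*RS=\lambda\chi$, we have $\chi_{ij}=\sqrt{\nu_i\nu_j}\,w_{y_j}(y_i)/\lambda$. Let $Y_l$ be the diagonal matrix of the $l$-th coordinates of the $y_i$. The commutator $[Y_l,\chi]$ has entries $(y_{il}-y_{jl})\chi_{ij}$, so
$$\int\operatorname{tr}F\,d\nu=\sum_l\Big(\lambda\|[Y_l,\chi]\|_F^2+\|S[Y_l,\chi]\|_F^2\Big).$$
In an eigenbasis of $K$, write $t_{ab}=\sum_l(Y_l)_{ab}^2$ and $r_a=\lambda/(\lambda_a+\lambda)$. Symmetrizing in $a,b$ turns the right side into
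$$\sum_{a,b}t_{ab}(r_a-r_b)^2(\lambda_a+\lambda)=-\frac12\sum_{a,b}t_{ab}(r_a^2-r_b^2)(\lambda_a-\lambda_b)=-\frac12\operatorname{tr}\big((I-\chi)^2B\big),$$
where $B=\sum_l[Y_l,[Y_l,K]]$. In the original basis, $B_{ij}=|y_i-y_j|^2K_{ij}$.

Differentiating the Gaussian characteristic function gives
$$\mathbb E\big[(d-|\xi|^2)e^{\imath\langle\xi,u\rangle}\big]=|u|^2e^{-|u|^2/2}.$$
Hence $B=\mathbb E[(d-|\xi|^2)\psi\psi^*]$ for the unit vector $\psi=(\sqrt{\nu_j}e^{\imath\langle\xi,y_j\rangle})_j$. As $\|I-\chi\|\le1$, the integral is at most $\frac12\mathbb E\big|d-|\xi|^2\big|\le\frac12\sqrt{2d}$. □

Thus $F(y)$ is typically small in most of the $d$ directions. In those directions a large penalty forces the value to be strongly convex.

**Proposition 2:** For every $y$ there is a symmetric matrix $D(y)$ with
$$\nabla^2v(y)\succeq2\pi(y)I-2D(y),\qquad\|D(y)\|_F^2\le4\operatorname{tr}F(y)+4 .$$
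Moreover $|\nabla v|\le2$, and $\|\nabla^jv\|_F^2\le j!\,16^jd^{j/2}$ for all $j\ge1$.

**Proof:** Fix $y$. The map
$$\phi(y+u)\mapsto\big(e^{-|u|^2/2}u^{\otimes j}/\sqrt{j!}\big)_{j\ge0}\tag{3}$$
preserves inner products, so it identifies $\mathcal H$ with a subspace of $\bigoplus_j(\mathbb R^d)^{\otimes j}$. Let $W$ be the order-two component of $w_y$. Then $\|W\|_F\le1$, and the Hessian of $x\mapsto w_y(x)$ at $y$ is $-v(y)I+\sqrt2W$. Therefore
$$\tfrac12\nabla^2v(y)=G-v(y)I+\sqrt2W,\qquad u^\top Gu=\langle\partial_u\phi(y),R\,\partial_u\phi(y)\rangle\ge0 .$$

For a unit vector $u$, we bound $u^\top Gu$ by inserting $g(x)=\langle u,x-y\rangle w_y(x)$ into (1). Put $\alpha(x)=\langle u,x-y\rangle$. Multiplication by $\alpha$ maps $\phi(x)$ to $\partial_u\phi(x)+\alpha(x)\phi(x)$. Differentiating the kernel shows that the images of $\phi(x)$ and $\phi(x')$ have inner product $(1+\alpha(x)\alpha(x'))k(x,x')$. Together with (2) and $\alpha(y)=0$, this gives
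$$\|g\|_*^2=\|w_y\|^2+u^\top F(y)u=v(y)-\pi(y)+u^\top F(y)u .$$
Since $\partial_ug(y)=v(y)$, equation (1) yields $G\succeq(v+\pi)I-F$.

Let $D_0$ be the positive part of $(v+\pi)I-G$. Its operator norm is at most $2$ and its trace is at most $\operatorname{tr}F$, so $\|D_0\|_F^2\le2\operatorname{tr}F$. The first claim follows with $D=D_0-\sqrt2W$.

The gradient bound follows from $\partial_uv=2\langle\partial_u\phi,R\phi\rangle$ and $\|\partial_u\phi\|=1$. For the last claim, extend $R$ by zero and let $R_{ab}$ be its blocks in the coordinates (3). Then
$$v(y+u)=e^{-|u|^2}\sum_{a,b}\langle u^{\otimes a},R_{ab}u^{\otimes b}\rangle/\sqrt{a!\,b!}\,.$$
Each block is a contraction of rank at most $d^{\min(a,b)}$, so $\|R_{ab}\|_F\le d^{(a+b)/4}$. The polynomial $|u|^{2i}$ is represented by a tensor of norm $d^{2i/4}$. Symmetrization does not increase these norms. Collecting the terms of degree $j$ gives
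$$\frac{\|\nabla^jv\|_F}{\sqrt{j!}}\le d^{j/4}\sum_{2i+a+b=j}\sqrt{\frac{j!}{i!\,i!\,a!\,b!}}\le d^{j/4}(j+1)2^j\le d^{j/4}4^j,$$
by Cauchy–Schwarz and the multinomial theorem. □

### 3.1 Eigenvalues of Dispersed Distributions

The trace alone gives $s\lambda_s\le1$. We improve this when $\nu$ is dispersed, as measured by
$$Q(\nu)=\sup_z\int e^{-d|z-y|^2/2}\,d\nu(y).$$

**Proposition 3:** For every integer $s\ge1$, we have $s\lambda_s\le4\,(sQ(\nu))^{c/d}$.

**Proof:** Assume $\lambda_s>0$. Take $\lambda=\lambda_s$ and $\tau=s\lambda/4\le1/4$.

*Step 1: a coarse cover.* We have
$$\int\pi\,d\nu=\lambda\sum_a\frac{\lambda_a^2}{(\lambda_a+\lambda)^2}\ge\tau .$$
By $\pi\le1$, Proposition 1 and Markov's inequality, the set
$$\mathcal G=\{y_i:\ \pi(y_i)\ge\tau/2,\ \operatorname{tr}F(y_i)\le4\sqrt d/\tau\}$$
has mass at least $\tau/4$.

Put $L=4d^{1/4}/\tau$. For $y\in\mathcal G$, the points farther than $L$ from $y$ contribute at most $\operatorname{tr}F(y)/L^2\le\tau/4$ to $\pi(y)$. Since $|w_y|\le1$, the ball of radius $L$ around $y$ has mass at least $\lambda\tau/4=\tau^2/s$. A maximal packing therefore covers $\mathcal G$ by at most $s/\tau^2$ balls of radius $2L$.

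Let $Y\sim\nu(\cdot\mid\mathcal G)$, use the notation of (G1), and set $\gamma_0=32\sqrt d/\tau^2$. Conditioning on the first ball that contains $Y$ gives
$$I(\gamma_0)\le\log(s/\tau^2)+\tfrac d2\log(1+2048/\tau^4).\tag{4}$$

*Step 2: convexity makes $Y$ easy to estimate.* Let $\gamma\ge\gamma_0$. The operator $I-R$ is supported on the span of the $\phi(y_i)$. So $1-v$ is a finite linear combination of products $k(y_i,\cdot)k(y_j,\cdot)$, which are Gaussians of variance $1/2$. Since $1/\gamma<1/2$, there is a smooth $\tilde v$ with bounded derivatives such that $\mathbb E\,\tilde v(y+\xi/\sqrt\gamma)=v(y)$ for all $y$.

The Hermite expansion in $\xi$ reads
$$\nabla\tilde v(Z)=\nabla v(Y)+\nabla^2v(Y)\,\xi/\sqrt\gamma+U,$$
where Parseval's identity, Proposition 2 and $\gamma\ge32\sqrt d$ give
$$\mathbb E|U|^2=\sum_{j\ge2}\frac{\mathbb E\|\nabla^{j+1}v(Y)\|_F^2}{j!\,\gamma^j}\le16\sqrt d\sum_{j\ge2}(j+1)\Big(\frac{16\sqrt d}\gamma\Big)^j\le\frac{Cd^{3/2}}{\gamma^2}.$$

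Write $\Delta=Y-\mathbb E[Y|Z]$ and $\Gamma=\operatorname{Cov}(Y|Z)\succeq0$. For every symmetric matrix $M(Y)$, Gaussian integration by parts conditional on $Y$, together with (G1), shows
$$\mathbb E\langle\Delta,M(Y)\xi\rangle/\sqrt\gamma=-\mathbb E\operatorname{tr}(M(Y)\Gamma).\tag{5}$$
Also $\mathbb E\langle\Delta,\nabla\tilde v(Z)\rangle=0$, because $\mathbb E[\Delta|Z]=0$. Applying (5) first to $\nabla^2v$ and then to $D$, we obtain
$$\mathbb E\langle\Delta,\nabla v(Y)+U\rangle=\mathbb E\operatorname{tr}(\nabla^2v(Y)\Gamma)\ge\tau e(\gamma)+2\,\mathbb E\langle\Delta,D(Y)\xi\rangle/\sqrt\gamma .$$
On $\mathcal G$ we have $\|D\|_F^2\le20\sqrt d/\tau\le\gamma$. Cauchy–Schwarz now gives $\tau\sqrt{e(\gamma)}\le4+Cd^{3/4}/\gamma$, and hence
$$e(\gamma)\le C\tau^{-2}(1+d^{3/2}/\gamma^2).\tag{6}$$

*Step 3: comparing information.* Integrate $I'=e/2$, using (6) on the possibly empty interval $[\gamma_0,\tau^2d]$ and $e\le d/\gamma$ on $[\tau^2d,d]$. The first integral is at most $Cd$ and the second at most $d\log(1/\tau)$. With (4) and the monotonicity of $I$,
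$$I(d)\le\log s+Cd\log(1/\tau).$$
On the other hand, let $\nu'$ be the law of $Y$. At $\gamma=d$, the definition of mutual information gives
$$I(d)=-\frac d2-\mathbb E\log\int e^{-d|Z-y|^2/2}\,d\nu'(y)\ge-\frac d2-\log\frac{4Q(\nu)}\tau .$$
Since $\tau\le1/4$, the two bounds imply $\log\frac1{sQ(\nu)}\le Cd\log(1/\tau)$, which is the claim. □

By duality, a small part of any subspace accounts for its correlation with almost all queries.

**Proposition 4:** Let $\Pi$ be an orthogonal projection in $\mathcal H$ of rank at most $s$, and let $0<\zeta\le1/2$. There are an orthogonal projection $\Pi'\preceq\Pi$ of rank at most $\zeta s$ and a set $N$ of at most $s\zeta^{-Cd}$ points such that
$$\|(\Pi-\Pi')\phi(y)\|\le2\zeta\quad\text{whenever }\operatorname{dist}(y,N)>\zeta .$$

**Proof:** Let $\mathcal Y$ consist of the points of the lattice $\zeta\mathbb Z^d/\sqrt d$ with $\|\Pi\phi(y)\|>\zeta$. It is finite, because functions in $\mathcal H$ vanish at infinity. Put $r=\lfloor\zeta s/2\rfloor$ and $M=\lceil s\zeta^{-C_1d}\rceil$ for a large absolute constant $C_1$.

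It suffices to find $\Pi'$ for which
$$N=\{y\in\mathcal Y:\|(\Pi-\Pi')\phi(y)\|>\zeta\}$$
has fewer than $M$ elements. Indeed, every point is within $\zeta/2$ of the lattice and $\phi$ is $1$-Lipschitz. If $|\mathcal Y|<M$, take $\Pi'=0$.

Otherwise, consider any $\nu$ on $\mathcal Y$ with all masses at most $1/M$. Summing the Gaussian over the lattice gives $Q(\nu)\le(4/\zeta)^d/M$. Let $A$ project onto the top $r$ eigenvectors of $\Pi\Sigma\Pi$ in the range of $\Pi$, or onto that whole range if it is smaller. By interlacing and Proposition 3,
$$\int\langle\phi,(\Pi-A)\phi\rangle\,d\nu\le s\lambda_{r+1}\le\frac2\zeta(r+1)\lambda_{r+1}\le\frac8\zeta(4\zeta^{C_1-1})^c\le\frac{\zeta^2}2 .$$
The left side is affine in $A$ and in $\nu$. By the minimax theorem, a single $A$ with $0\preceq A\preceq\Pi$ and $\operatorname{tr}A\le r$ makes it at most $\zeta^2/2$ for all such $\nu$.

Let $\Pi'$ project onto the eigenvectors of $A$ with eigenvalue above $1/2$. Its rank is at most $2r$, and $\Pi-\Pi'\preceq2(\Pi-A)$. If $N$ contained $M$ points, the uniform distribution on them would contradict the choice of $A$. □

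## 4 Stochastic Compression of EXPoSE

We return to a scale mixture $k$ and assume for now that $\rho$ has finite support. Fix points $x_1,\dots,x_s$ and coefficients $b\in[0,1]^s$. Define
$$\Phi_tz=\sum_iz_ib_i\phi_t(x_i),\qquad K_t=\Phi_t^*\Phi_t,\qquad u(y)=\int\Phi_t^*\phi_t(y)\,d\rho(t).$$
Changing the coefficients by $b_iz_i$ changes the score at $y$ by $\langle z,u(y)\rangle=\sum_iz_ib_ik(x_i,y)$. Note that $\operatorname{tr}K_t\le s$.

We first show that the large eigenvalues at all bandwidths can be removed together.

**Proposition 5:** For $0<\delta\le1/2$ there is an orthogonal projection $P$ on $\mathbb R^s$, with kernel of dimension at most $2\delta s$, with the following property. For all $t\in\operatorname{supp}\rho$ and all $r$, the $r$ largest eigenvalues of $PK_tP$ sum to at most $4\delta^{-4}r+4\delta^3s$.

**Proof:** Put $\Lambda=\delta^{-4}$, $R_t=(I+K_t/\Lambda)^{-1}$ and $\Xi(t)=\Lambda\log\det(I+K_t/\Lambda)\in[0,s]$. Group the bandwidths by $\lfloor\Xi(t)/(\delta^3s)\rfloor$, which gives at most $2\delta^{-3}$ groups. For the largest element $t'$ of each group, collect the eigenvectors of $K_{t'}$ with eigenvalue above $\Lambda$. There are at most $2\delta s$ of them in total. Let $P$ project onto their orthogonal complement.

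Let $t$ belong to the group of $t'$, and set $\bar t=(t+t')/2$. Let $\mathcal D$ multiply a matrix entrywise by $k_{(t'-t)/2}(x_i,x_j)$. This map is self-adjoint, and it is an average of conjugations by the unitaries $\operatorname{diag}(e^{\imath\langle\omega,x_j\rangle})$ with Gaussian $\omega$. It sends $K_t$ to $K_{\bar t}$ and $K_{\bar t}$ to $K_{t'}$. Operator convexity of the inverse gives $R_{t'}\preceq\mathcal DR_{\bar t}$. Thus
$$\operatorname{tr}R_{t'}K_t\le\operatorname{tr}R_{\bar t}K_{\bar t}=\Lambda\operatorname{tr}(I-R_{\bar t})\le\Lambda\operatorname{tr}(I-R_{t'})=\operatorname{tr}R_{t'}K_{t'} .$$

Put $A=(K_{t'}+\Lambda I)^{1/2}$ and $M=A^{-1}(K_t+\Lambda I)A^{-1}$, with eigenvalues $\mu_i$. The last display says that $\operatorname{tr}(M-I)\le0$, so
$$\sum_i(\mu_i-1-\log\mu_i)\le\frac{\Xi(t')-\Xi(t)}\Lambda\le\frac{\delta^3s}\Lambda .$$
The summands are nonnegative, and $\mu\le2+2(\mu-1-\log\mu)$. Hence any $r$ of the $\mu_i$ sum to at most $2r+2\delta^3s/\Lambda$. The claim follows from $PK_tP\preceq PAMAP$ and $\|AP\|^2\le2\Lambda$. □

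Let $V_0$ be the orthogonal complement of $b$ and of the eigenvectors of $\int K_t\,d\rho$ with eigenvalue above $8$. Its codimension is at most $s/8+1$, and
$$\int\|\Phi_tz\|^2\,d\rho\le8|z|^2\qquad(z\in V_0).\tag{7}$$

**Proposition 6:** For $0<\delta\le1/2$ there is a subspace $E\subseteq\mathbb R^s$ of dimension at most $10\delta s$ with the following property. For every subspace $V\subseteq V_0\cap E^\perp$, the orthogonal projections $\{P_Vu(y):y\in\mathbb R^d\}$ can be covered by $s\delta^{-Cd}$ balls of radius $10\delta$.

**Proof:** Let $\Pi_t$ project onto the range of $\Phi_t$. Apply Proposition 4 with $\zeta=\delta^7$, after rescaling space by $\sqrt t$. We obtain projections $\Pi_t'$ of rank at most $\delta^7s$ and sets $N_t$ of size at most $M=s\delta^{-Cd}$. Put $\psi_t(y)=(\Pi_t-\Pi'_t)\phi_t(y)$. Call $t$ *active* for $y$ if $\operatorname{dist}(y,N_t)\le\delta/\sqrt t$. For inactive $t$ we have $\|\psi_t(y)\|\le\delta$. Now split
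$$u(y)=\int\Phi_t^*\Pi_t'\phi_t(y)\,d\rho+\int\Phi_t^*\psi_t(y)\,d\rho .\tag{8}$$

*First term.* Let $B=\int\Phi_t^*\Pi_t'\Phi_t\,d\rho$ and take $P$ from Proposition 5. The operators $\Phi_tP\Phi_t^*$ and $PK_tP$ have the same nonzero eigenvalues, so
$$\operatorname{tr}PBP=\int\operatorname{tr}(\Pi_t'\Phi_tP\Phi_t^*)\,d\rho\le8\delta^3s .$$
Let $E$ be spanned by $\ker P$ and the eigenvectors of $PBP$ with eigenvalue above $\delta^2$. Then $\dim E\le10\delta s$. For a unit vector $z\perp E$, the inner product of $z$ with the first term of (8) is at most $(z^\top Bz)^{1/2}\le\delta$.

*Second term.* We cover the vectors $\psi(y)=(\psi_t(y))_t$ by balls of radius $3\delta$ in the norm $(\int\|\psi_t\|^2d\rho)^{1/2}$. By (7) this suffices, since $\delta+3\sqrt8\,\delta\le10\delta$.

If the active bandwidths of $y$ have mass at most $\delta^2$, then $\|\psi(y)\|\le\sqrt2\delta$. One ball covers all these $y$.

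For each $t$ and $q\in N_t$, define a center $(\psi_{t'}(q)\mathbf 1\{t'\le t\})_{t'}$ and give it mass $\rho(\{t\})$. The total mass of the centers is at most $M$. For any remaining $y$, list its active bandwidths in decreasing order until their mass first exceeds $\delta^2$. For a listed $t$, choose $q\in N_t$ within $\delta/\sqrt t$ of $y$. The difference between $\psi(y)$ and this center has norm

- at most $\delta$ in the components $t'\le t$, by the Lipschitz bound;
- at most $\delta$ in the inactive components $t'>t$;
- at most $1$ in the other components, which have mass at most $\delta^2$.

So centers of total mass more than $\delta^2$ lie within $\sqrt2\delta$ of $\psi(y)$. A $3\delta$-separated family of such vectors thus has at most $M/\delta^2$ members, and a maximal one is the required cover. □

These covers give one stochastic update, which deletes a constant fraction of the points.

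**Proposition 7:** There is an absolute constant $s_0$ such that for $s\ge s_0$ some $z\in[-1,1]^s$ has at least $s/2000$ entries equal to $-1$ and satisfies
$$\langle z,b\rangle=0,\qquad\sup_y|\langle z,u(y)\rangle|\le C\sqrt d .$$

**Proof:** Apply Proposition 6 with $\delta=2^{-j}/80$ for $j\ge1$, obtaining subspaces $E_j$. Put $V=V_0\cap\bigcap_jE_j^\perp$, so that $\dim V\ge3s/4-1$. By (7), the set $T=\{P_Vu(y)\}$ lies in the ball of radius $\sqrt8$. It has $2^{-j}$-nets $T_j\subseteq T$ of size at most $s2^{Cjd}$.

Let $T_0=\{0\}$. A *link of level $j$* is the difference between a point of $T_j$ and a chosen nearest point of $T_{j-1}$. Its length is at most $2^{3-j}$. Define
$$\mathcal K=\{z\in V:\ |\langle z,a\rangle|\le2^{3-j}\beta\sqrt{jd}\ \text{ for all } j\ge1 \text{ and all links }a\text{ of level }j\}.$$
Summing along chains of links and passing to the limit gives $\sup_y|\langle z,u(y)\rangle|\le C\beta\sqrt d$ for $z\in\mathcal K$.

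Let $\xi$ be standard Gaussian in $V$ and let $\alpha=1/1000$. For $J\subseteq\{1,\dots,s\}$ put $\mathcal K_J=\{z\in\mathcal K:|z_i|\le1/2\text{ for }i\in J\}$. If $\beta$ is a large absolute constant, (G2) gives
$$\Pr(\xi\in\mathcal K_J)\ge3^{-|J|}\prod_{j\ge1}\big(1-2e^{-\beta^2jd/2}\big)^{s2^{Cjd}}\ge3^{-|J|}e^{-\alpha s}.$$
By (G3) and a union bound, the probability that $\operatorname{dist}(\xi,\mathcal K_J)\ge\sqrt s/4$ for some $|J|\le\alpha s$ is at most $(3e^2/\alpha)^{\alpha s}e^{-s/64}$. For $s\ge s_0$ this is at most $1/4$, and so is $\Pr(|\xi|<3\sqrt s/4)$.

Take $\xi$ outside both events. Let $z^\star$ be its nearest point in $\mathcal K\cap[-\frac12,\frac12]^s$, and let $J=\{i:|z_i^\star|=\frac12\}$. Inactive constraints of a convex problem can be dropped, so
$$\operatorname{dist}(\xi,\mathcal K_J)=|\xi-z^\star|\ge3\sqrt s/4-\sqrt s/2=\sqrt s/4 .$$
Hence $|J|>\alpha s$, and one of $\pm2z^\star$ has all the required properties. □

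We can now prove the matching upper and lower bounds.

**Theorem 1:** There is an absolute constant $C$ such that, for every Gaussian scale mixture and all $d,m\ge1$, every finitely supported $\mathbb P$ on $\mathbb R^d$ has an $\epsilon$-coreset of size at most $m$ with
$$\epsilon=\min\{C\sqrt d/m,\ 1/\sqrt m\}.$$

**Proof:** After $m$ steps, stochastic gradient descent with the step sizes $1/j$ of [SEP15] holds the average $w$ of $m$ sampled feature vectors. It satisfies $\mathbb E\|w-\mu[\mathbb P]\|^2\le1/m$, and $\sup_y|w(y)-\eta(y)|\le\|w-\mu[\mathbb P]\|$. This proves the second bound.

For the first we may assume $m\ge2s_0$, since a single point has error at most $1$. We may also assume that $\rho$ has finite support. Indeed, $|\partial k_t/\partial\log t|\le1$, so a finite mixture approximates $k$ uniformly within $1/m$. This changes the error of any coreset by at most $2/m$.

Start with the weights $p_i$ of $\mathbb P$, and suppose that $n>m$ of them are positive. The $s=\lfloor n/2\rfloor$ smallest positive weights are at most $2/n$. Apply Proposition 7 to them with $b_i=np_i/2$, and replace $p_i$ by $p_i(1+z_i)$.

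The weights remain nonnegative and sum to one. At least $n/6000$ of them become zero, and every score changes by at most $C\sqrt d/n$. Repeat until $n\le m$. The successive values of $n$ decrease geometrically, so the changes sum to at most $C\sqrt d/m$. □

**Theorem 2:** Let $k(x,y)=g(|x-y|^2)$ be a Gaussian scale mixture and put $\kappa=-g'(4)>0$. For all $d,m\ge1$ there is a dataset in $\mathbb R^d$ on which every combination of $m$ data points, with arbitrary real weights, has uniform error at least
$$\frac\kappa6\min\{\sqrt d/m,\ 1/\sqrt m\}.$$

**Proof:** Let $q=\min\{d,m\}$ and $\ell=\lceil2m/q\rceil\le3m/q$. Let $\mathbb P$ be uniform on $\ell$ clusters $\{a_j+e_1,\dots,a_j+e_q\}$, where the $e_i$ are coordinate vectors. Place the $a_j$ so far apart that $k\le\kappa/(\ell\sqrt q)$ between the unit balls around different $a_j$.

At least half of the points are unused. So the differences between the true and the approximating weights have $\ell_1$-norm at least $1/2$. Let $r\in\mathbb R^q$ be their restriction to the cluster, say around $a$, on which this norm is largest. Then $\|r\|_1\ge1/(2\ell)$.

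Choose signs $\sigma_i$ with $\sigma_ir_i=|r_i|$, and compare the errors at the two queries $a\pm q^{-1/2}\sum_i\sigma_ie_i$. Since $g$ is convex and decreasing, the chosen cluster contributes
$$\|r\|_1\big(g(2-2/\sqrt q)-g(2+2/\sqrt q)\big)\ge4\kappa\|r\|_1/\sqrt q$$
to their difference. The other clusters contribute at most $2\kappa\|r\|_1/\sqrt q$ in absolute value. One of the two errors therefore has absolute value at least $\kappa\|r\|_1/\sqrt q\ge\kappa\sqrt q/(6m)$. □

Algorithm 1 collects the steps behind Theorem 1.

> **Algorithm 1: Stochastic compression of EXPoSE**
>
> **Require:** points $x_i$, weights $p_i$, target size $m\ge2s_0$
>
> While the number $n$ of positive weights exceeds $m$:
>
> 1. Select the $s=\lfloor n/2\rfloor$ smallest positive weights and set $b_i\gets np_i/2$.
> 2. Form $V$ and $\mathcal K$ as in Proposition 7.
> 3. Sample a standard Gaussian vector in $V$ and let $z^\star$ be its projection onto $\mathcal K\cap[-\frac12,\frac12]^s$. Repeat until more than $s/1000$ entries equal $\pm\frac12$.
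> 4. Let $z$ be whichever of $\pm2z^\star$ has more entries equal to $-1$.
> 5. Update $p_i\gets p_i(1+z_i)$.
>
> **Return** $\sum_ip_i\phi(x_i)$

Each trial in step 3 succeeds with probability at least $1/2$. Forming $\mathcal K$ may take time exponential in $d$.

## 5 Conclusion

We determined how many weighted data points are needed to reproduce a kernel density estimate, and hence every EXPoSE score, within $\epsilon$. For each Gaussian scale mixture the answer is $\Theta(\min\{\sqrt d/\epsilon,1/\epsilon^2\})$, and negative weights do not change this order. The main step was to analyze a regularized optimization problem. Its value is strongly convex in most directions at typical queries where the penalty is large, and this limits how dispersed those queries can be. Two questions remain open: whether the same size can be reached with equal weights, and whether it can be reached in polynomial time.
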